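# The optimal size of Fourier neural operators for controlled ordinary differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zenner, Rupp and Schuster showed that the solution operator of a controlled ordinary differential equation (CODE) $\dot y=f(t,y,u)$ can be approximated to accuracy $\varepsilon$ by a Fourier neural operator (FNO) of size $\varepsilon^{-1-d/(2(s-1))}$, up to logarithms, provided that $f$ is small in $W^{s,\infty}$. Here $d=1+n_y+n_u$. We remove the smallness condition and determine the optimal exponent. For controls in a ball of $H^l$, size $\varepsilon^{-\beta}$ suffices up to logarithms, where
$$\beta=\max\Big\{\frac1r,\ \frac1{2r}+\frac\mu2\Big\},\qquad r=\min\Big\{s+1,\ l+\frac12\Big\},\qquad \mu=\max\Big\{\frac{d-1+1/l}{s},\ \frac{d}{s+\frac12-\frac1{2l}}\Big\}.$$
This holds for ReLU and for GELU, with a bounded number of channels and polynomially bounded weights. Among networks with such weights, $\beta$ is optimal for all integers $s,l\ge2$ and in all dimensions. For ReLU networks with unrestricted weights, we prove a lower bound whose exponent is within $1/(2ls)$ of $\beta$.

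**Keywords:** Fourier neural operators · ordinary differential equations · optimal approximation rates · multilevel quadrature

## 1 Introduction

Neural operators are used as fast substitutes for simulations that must be run many times. For general operators of finite smoothness, their size can grow exponentially with the required accuracy [2]. Solution operators of differential equations often behave better, because the network can imitate a numerical method. Such arguments give algebraic upper bounds, but they leave open whether the exponent belongs to the problem or to the method.

We settle this question for the control-to-state map of a CODE, with the architecture, input encoding and size measure used by Zenner, Rupp and Schuster [1]. Two quantities determine the answer. Representing the solution requires about $\varepsilon^{-1/r}$ grid points. Describing the solution operator requires about $\varepsilon^{-\mu}$ bits. This is fewer than the $\varepsilon^{-d/s}$ bits needed for $f$, because integration in time averages out part of $f$. A narrow FNO with $n$ grid points and $L$ layers has size about $nL$ and can hold about $nL^2$ bits. Balancing these quantities gives $\beta$.

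The paper proceeds as follows.

- Section 2 states the assumptions and the regularity of solutions.
- Section 3 defines the networks and the discrete Picard iteration that they carry out.
- Section 4 contains the upper and lower bounds.
- Section 5 lists the remaining questions.

### 1.1 Related works

FNOs were introduced in [3]. Kovachki, Lanthaler and Mishra [4] defined the discrete version, the $\Psi$-FNO, and obtained algebraic rates by emulating spectral methods. Related upper bounds cover parabolic equations, through Picard iteration [5], and dissipative equations [6]. Schaeffer [7] proves upper and lower bounds for semilinear parabolic equations. He counts shared parameters once, and his lower bounds assume that the weights depend continuously on the equation.

The closest work is [1]. For $s,l\geq2$ and sufficiently small $f$, its main theorem gives the sizes
$$\varepsilon^{-1-\frac{2d}{s-1}}\log^4\tfrac1\varepsilon\qquad\text{and}\qquad \varepsilon^{-1-\frac d{2(s-1)}}\log^2\tfrac1\varepsilon,\tag{1.1}$$
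according to whether $f$ is approximated by a ReLU or a GELU network. We know of no better upper bound, and of no lower bound, for this problem. From [1] we keep the periodic extension of the controls and the analysis of a perturbed Picard iteration in a weighted norm.

Several other ingredients are known in different settings. Correcting an interpolatory rule by a random sample goes back to Bakhvalov [8]. Our quadrature follows the multilevel Monte Carlo method for parametric integrals and initial value problems [9, 10]. Bit extraction and the layerwise counting of sign patterns are due to Bartlett, Maiorov and Meir [11]. Selecting one long word and then decoding it is the mechanism behind the doubled rates of deep networks [12, 13, 14]. Cantor-type codes make this possible with bounded weights [15, 16]. Medians over shifted evaluations appear in [14], and the version with diagonal shifts that we use appears in [17]. Covering a network class through its parameters is standard; see [18].

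### 1.2 Our results and contributions

Theorem 4.1 replaces both exponents in (1.1) by the strictly smaller number $\beta$ and needs no smallness condition. Theorem 4.2 gives the matching lower bound.

The upper bound uses two observations. First, the fine scales of $f$ are needed only on a sparse set of time slices, which can be chosen once for all controls. Second, the grid points in a time window can share the storage of that window's data, and a single look-up serves all its quadrature nodes. For the lower bound, we superpose thin tubes of many slopes in the $(t,u)$-plane and use the control to read them separately.

### 1.3 Notation

We put $d=1+n_y+n_u\ge3$, $D=d-1$ and $\theta=\frac12-\frac1{2l}$. The numbers $r,\mu,\beta$ are those of the abstract. Since $\mu<d/s$ and $r\le 3s/2$,
$$\mu r\le 2d-1.\tag{1.2}$$
We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $x_+=\max\{x,0\}$. Positive constants $c,C$ depend only on the data of Assumption 2.1 and on the extension operator fixed below. They never depend on $f$ or on the accuracy. The symbols $O(\cdot)$ and $\asymp$ have the same meaning. Proofs are in the appendices.

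## 2 Regularity for controlled ordinary differential equations (CODE)

We consider
$$\dot y(t)=f(t,y(t),u(t)),\quad t\in J=(\hat t_1,\hat t_2),\qquad y(\hat t_1)=y^0.\tag{2.1}$$

**Assumption 2.1.** We have $\overline J\subset(0,2\pi)$. The integers $s,l\ge2$ and $n_y,n_u\ge1$, and the numbers $A,E>0$, are arbitrary. Initial values lie in a bounded set $Y^0\subset\mathbb R^{n_y}$. Controls and vector fields lie in
$$\mathcal U=\{u:\|u\|_{H^l(J;\mathbb R^{n_u})}\le A\},\qquad \mathcal V=\{f:\|f\|_{W^{s,\infty}(\mathbb R^d;\mathbb R^{n_y})}\le E\}.$$

We denote the unique solution by $\mathcal S_f(u,y^0)$. In [1], the Sobolev bound is imposed on a box that contains all trajectories with margin one. Multiplication by a cutoff puts such a field into a class $\mathcal V$ without changing $\mathcal S_f$. Our setting therefore contains that of [1].

Fix a bounded linear extension operator $\mathcal E:H^l(J)\to H^l(\mathbb T)$. Fix also a number $t_*=2\pi(1-3^{-a_0})>\hat t_2$ with $a_0\in\mathbb N$, and a function $\chi\in C_c^\infty(0,t_*)$ equal to one on $J$.

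For the upper bound we replace $f$ by $\chi(t)f$. This preserves $\mathcal S_f$ and changes $E$ by a constant factor. We then write $u$ for $\mathcal Eu$, and $y$ for the solution on all of $[0,2\pi]$. Put $p=\min\{s,l\}$, so that $r-p\in\{\frac12,1\}$.

**Lemma 2.2.** *We have $\|y\|_{C^{p,r-p}[0,2\pi]}\le C$. The map $(u,y^0)\mapsto y$ is $C$-Lipschitz for the supremum norms on $[0,2\pi]$.*

## 3 Fourier neural operator for CODE

### 3.1 Definition

Let $n=2N+1$ and $t_j=2\pi j/n$ for $0\le j<n$. We write $\mathcal F_N$ for the discrete Fourier transform. We write $\mathcal I_N$ for interpolation on this grid by trigonometric polynomials of degree at most $N$, and $P_N$ for the $L^2$-projection onto them.

**Definition 3.1** ([1, 4]). A $\Psi$-FNO $\mathcal N$ of depth $L\geq1$ and lift $d_v$ maps a function $a:\mathbb T\to\mathbb R^{d_a}$ to $\mathcal I_N(\mathsf Qv^L)$, where
$$v^0_j=\mathsf Ra(t_j),\qquad v^\ell_j=\sigma_\ell\Big(W_\ell v_j^{\ell-1}+b_{\ell,j}+\mathcal F_N^{-1}\big(\mathsf P_\ell\,\mathcal F_Nv^{\ell-1}\big)_j\Big)\in\mathbb R^{d_v}.$$
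Here $\mathsf R,\mathsf Q,W_\ell$ are real matrices, $b_{\ell,j}\in\mathbb R^{d_v}$, and $\mathsf P_\ell(k)=\overline{\mathsf P_\ell(-k)}\in\mathbb C^{d_v\times d_v}$ for $|k|\le N$. Each $\sigma_\ell$ is either $\mathrm{ReLU}(x)=x_+$ or $\mathrm{GELU}(x)=x\,\mathbb P(Z\le x)$, with $Z$ standard normal. The number of real parameters is
$$\operatorname{size}(\mathcal N)=d_v(d_a+n_y)+L(d_v^2+d_vn+d_v^2n).$$
Their largest modulus is denoted by $\operatorname{mag}(\mathcal N)$.

We use the input of [1],
$$a_N(u,y^0)=\big(P_N\mathcal E\,\mathrm{id},\ P_N\mathcal Eu,\ y^0,\ P_N\mathcal E\,\mathrm{id}-\hat t_1,\ D_N(\hat t_1-\cdot)\big),$$
where $D_N$ is the Dirichlet kernel. The error is
$$\operatorname{err}(\mathcal N,f)=\sup_{u\in\mathcal U,\ y^0\in Y^0}\big\|\mathcal S_f(u,y^0)-\mathcal N(a_N(u,y^0))\big\|_{C(\overline J)}.$$
Our construction reads only $u_N:=P_N\mathcal Eu$ and $y^0$. The lower bounds allow all channels.

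### 3.2 Discrete paths

Let $\eta>0$ be a sufficiently small working accuracy. Write $[x]$ for the largest number of the form $2\pi3^{-k}$ not exceeding $x$. Choose the grid spacing
$$\Delta=2\pi/n=[\eta^{1/r}].$$
Then $n$ is odd, and $\Omega=[0,t_*)$ is a union of *cells* $I_j=[t_j,t_j+\Delta)$.

For a grid vector $z=(z_j)$ with $z_j\in\mathbb R^{n_y}$, let $\mathsf Iz$ be given on $I_j\subset\Omega$ by the polynomial of degree at most $p$ that interpolates $z$ at $t_j,\dots,t_{j+p}$. Let $\Pi$ be the cellwise $L^2$-projection onto polynomials of degree less than $l$. Define
$$\gamma_z=(\mathsf Iz,\ \Pi u_N):\Omega\to\mathbb R^D.$$
Put $z^*=(y(t_j))_j$. Let $\Gamma$ be the set of paths $\gamma_{z^*}$ obtained as $(u,y^0)$ ranges over $\mathcal U\times Y^0$.

**Lemma 3.2.**

1. *On each cell, every $\gamma\in\Gamma$ is a polynomial of degree at most $l$ whose derivatives of all orders $\ge0$ are bounded by $C$.*
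2. *For $0<a\le1$, the set $\Gamma$ is covered by $\exp(Ca^{-1/l})$ balls of radius $a$ in the supremum norm.*
3. *We have $\|\mathsf Iz^*-y\|_{L^\infty(\Omega)}\le C\eta$ and*
$$\Big|\int_0^tf(t',\gamma_{z^*}(t'))\,dt'-\big(y(t)-y(0)\big)\Big|\le C\eta\qquad(0\le t\le t_*).$$

### 3.3 Multilevel quadrature

Let $B(x)=\frac1{s!}\sum_{i=0}^{s+1}(-1)^i\binom{s+1}i(x-i)_+^s$ be the cardinal B-spline of degree $s$, and let $\mathbf B$ be its $D$-fold tensor product. Local spline quasi-interpolation [19] gives, for $0<h\le1$, a function
$$f_h(t,x)=\sum_{\nu_0\in\mathbb Z,\ \nu\in\mathbb Z^D}c_{\nu_0,\nu}\,B(t/h-\nu_0)\,\mathbf B(x/h-\nu),\qquad|c_{\nu_0,\nu}|\le C,\tag{3.1}$$
with $\|f-f_h\|_{W^{m,\infty}}\le Ch^{s-m}$ for $0\le m\le s$.

Use the meshes $h_k=3^{-k}h_0$ for $0\le k\le k_*$, where
$$h_0=[\eta^{1/(s+\theta)}],\qquad h_{k_*}=[\eta^{1/s}].$$
Put $g_0=f_{h_0}$ and $g_k=f_{h_k}-f_{h_{k-1}}$. By refinability of $B$, each $g_k$ has the form (3.1) with mesh $h_k$. Moreover,
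$$\|g_0\|_{W^{s,\infty}}\le C,\qquad \|g_k\|_\infty+h_k\operatorname{Lip}(g_k)\le Ch_k^s\ \ (k\ge1),\qquad \Big\|f-\sum_kg_k\Big\|_\infty\le C\eta.\tag{3.2}$$

Define the quadrature spacings by
$$\bar\delta_k=\eta^2h_k^{1/l-2s},\qquad \delta_0=\min\{h_0,\Delta\},\qquad\delta_k=[\bar\delta_k]\quad(k\ge1).$$
The numbers $\bar\delta_k$ increase with $k$, so finer scales are sampled less often. We have $h_0\le\bar\delta_0\le Ch_0$, and hence $\delta_k\ge h_0$ for $k\geq1$. Furthermore,
$$\delta_k\le\bar\delta_k\le C\eta^{1/(ls)},\qquad \bar\delta_kh_k^s\le C\eta,\qquad h_k^{-D}/\bar\delta_k\le C\eta^{-\mu}.\tag{3.3}$$
The expression $h_k^{-D}/\bar\delta_k$ is monotone in $k$. Its values at $k=0$ and $k=k_*$ give the two terms in the definition of $\mu$.

At level $k$, divide $\Omega$ into intervals $I$ of length $\delta_k$ and choose points $\xi_I\in I$. Use the rules
$$R_I\varphi=\int_I\pi_I\varphi+|I|\,(\varphi-\pi_I\varphi)(\xi_I)\quad(k=0),\qquad R_I\varphi=|I|\,\varphi(\xi_I)\quad(k\ge1),$$
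where $\pi_I$ is polynomial interpolation at $s+l$ equally spaced interior points. Each rule has at most $s+l+1$ nodes $\xi$, with weights $|w_\xi|\le C|I|$. Let $X_k$ be the family of all nodes of level $k$, and set
$$Q_j(\gamma)=\sum_{k=0}^{k_*}\ \sum_{\xi\in X_k,\ \xi<t_j}w_\xi\,g_k(\xi,\gamma(\xi)).$$

**Lemma 3.3.** *The points $\xi_I$ can be chosen, depending on $f$ and $\eta$, so that for all $\gamma\in\Gamma$ and all $j$,*
$$\Big|Q_j(\gamma)-\int_0^{\min\{t_j,t_*\}}f(t,\gamma(t))\,dt\Big|\le C\eta\log\tfrac1\eta.$$

We fix such a choice.

### 3.4 Approximate Picard iteration

Write $(\mathsf Iz)(\hat t_1)=\sum_i\omega_iz_i$. This sum has $p+1$ terms, all with $|t_i-\hat t_1|\le p\Delta$. The $\omega_i$ are bounded and add up to one. Define
$$\Phi(z)_j=y^0+Q_j(\gamma_z)-\sum_i\omega_iQ_i(\gamma_z).$$

**Algorithm 3.4.** *Input:* $u_N$ and $y^0$.

1. Set $z^{(0)}=0$ and $K=\lceil\log_2(1/\eta)\rceil$.
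2. For $i=1,\dots,K$, compute any $z^{(i)}$ with $\|z^{(i)}-\Phi(z^{(i-1)})\|_\infty\le\eta$.
3. Compute any $v$ with $|v_j-\chi(t_j)z_j^{(K)}|\le\eta$ for all $j$.

*Output:* $\mathcal I_Nv$.

**Lemma 3.5.** *There is a constant $C_1$ such that every vector within distance $\eta$ of the range of $\Phi$ lies in*
$$\mathcal Z=\{z:\ \|z\|_\infty\le C_1,\ \ |z_{j+1}-z_j|\le C_1\Delta\ \text{ for }0\le j\le n-2\}.$$
*The output of Algorithm 3.4 satisfies $\|\mathcal I_Nv-y\|_{C(\overline J)}\le C\eta\log^2(1/\eta)$.*

## 4 Quantitative approximation theorem

**Theorem 4.1 (Upper bound).** *Under Assumption 2.1 there are $C,\varepsilon_0>0$ with the following property. For every $f\in\mathcal V$, $\varepsilon\in(0,\varepsilon_0)$ and $\sigma\in\{\mathrm{ReLU},\mathrm{GELU}\}$, there is a $\Psi$-FNO $\mathcal N$ with activation $\sigma$ in all layers such that*
$$\operatorname{err}(\mathcal N,f)\le\varepsilon,\qquad\operatorname{size}(\mathcal N)\le C\varepsilon^{-\beta}\big(\log\tfrac1\varepsilon\big)^{2\beta+3}.$$
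*Moreover, $d_v\le C$, $\operatorname{mag}(\mathcal N)\le\varepsilon^{-C}$ and $N\le C\big(\varepsilon^{-1}\log^2\frac1\varepsilon\big)^{1/r}$.*

For the second part of the next theorem, put
$$\mu_0=\max\Big\{\frac{d-1}s,\ \frac d{s+1/2}\Big\},\qquad\beta_0=\max\Big\{\frac1r,\ \frac1{2r}+\frac{\mu_0}2\Big\}.$$

**Theorem 4.2 (Lower bound).** *Let Assumption 2.1 hold, and let $Y^0$ have an interior point. There are $c,\varepsilon_0>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_0)$.*

*(a) For every $V\ge1$ there is $f\in\mathcal V$ such that each $\Psi$-FNO with $\operatorname{err}(\mathcal N,f)\le\varepsilon$ has $N\ge c\varepsilon^{-1/r}$. If in addition $\operatorname{mag}(\mathcal N)\le V$, then*
$$\operatorname{size}(\mathcal N)\ge c\,\varepsilon^{-\beta}\big(\log\tfrac1\varepsilon\big)^{-\mu/4}\big(\log\tfrac V\varepsilon\big)^{-1/2}.$$

*(b) There is $f\in\mathcal V$ such that each ReLU $\Psi$-FNO with $\operatorname{err}(\mathcal N,f)\le\varepsilon$, whatever its weights, satisfies*
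$$\operatorname{size}(\mathcal N)\ge c\,\varepsilon^{-\beta_0}\big(\log\tfrac1\varepsilon\big)^{-(\mu_0+2)/4}.$$
*Here $\beta_0\ge\beta-\frac1{2ls}$.*

Thus $\beta$ is the exact worst-case exponent for polynomially bounded weights. It remains exact if weights as large as $\exp(\varepsilon^{-o(1)})$ are allowed. The lower bounds hold for every $E>0$, so a smallness condition cannot lower the exponent. They do not assume that the weights depend continuously on $f$.

Since $r\ge5/2$ and $\mu<d/s$, we always have
$$\beta\le\max\Big\{\frac25,\ \frac15+\frac d{2s}\Big\}<1+\frac d{2(s-1)}.$$
In particular, the size is sublinear in $1/\varepsilon$ once $s\ge5d/8$. If $s\ge d(l+\frac12)$, then $\beta=1/(l+\frac12)$, and the bound on $N$ shows that this is optimal for both activations without any restriction on the weights. The following examples have $l=2$.

| $d$ | $s$ | exponent in [1], ReLU | exponent in [1], GELU | $\beta$ |
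|---|---|---|---|---|
| 3 | 2 | 7 | 5/2 | 13/15 |
| 3 | 4 | 3 | 3/2 | 47/85 |
| 3 | 8 | 13/7 | 17/14 | 2/5 |
| 10 | 2 | 21 | 6 | 103/40 |

## 5 Summary and future work

Up to logarithms, we have determined the size that a $\Psi$-FNO with polynomially bounded weights needs in order to approximate solution operators of CODEs. For unrestricted weights the exact exponent remains open when $\mu>1/r$. The gap is then at most $1/(2ls)$ for ReLU, while for GELU we prove only the lower exponent $1/r$.

As in other constructions based on bit extraction, some weights carry many digits, and the theorem makes no claim about training. The size in Definition 3.1 counts every parameter of the architecture. Counting only distinct nonzero parameters is a different problem.

## Appendix A. Proof of the regularity estimates

**Proof of Lemma 2.2.** The Lipschitz bound follows from Gronwall's inequality. By Sobolev embedding, $u$ is bounded in $C^{l-1,1/2}$. The equation bounds $y$ in $W^{1,\infty}$. If $y$ is bounded in $W^{m,\infty}$ with $m\le\min\{s,l-1\}$, then so is $\dot y=f(\cdot,y,u)$.

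For $l\ge s+1$, induction gives a bound in $W^{s+1,\infty}=C^{s,1}$. For $l\le s$, it gives a bound in $W^{l,\infty}$. In that case $f$, $y$ and $u$ are all bounded in $C^{l-1,1/2}$ with $l-1\ge1$. The chain rule then bounds $\dot y$ in the same space. ∎

**Proof of Lemma 3.2.** (1) The operators $\mathsf I$ and $\Pi$ are local and uniformly bounded in the supremum norm. They reproduce polynomials of degree $p$ and $l-1$, respectively. The functions $y$ and $u_N$ are bounded in $W^{p,\infty}$ and $W^{l-1,\infty}$. To bound a derivative of order $m\ge1$ not exceeding the respective degree, subtract a Taylor polynomial of degree $m-1$ and apply the inverse inequality on the cell. Higher derivatives vanish.

(2) A bounded subset of $H^l(\mathbb T)$ is covered by $\exp(Ca^{-1/l})$ balls of radius $a$ in the supremum norm [20]. Both $u$ and $u_N$ range over such a set. By Lemma 2.2, $\gamma_{z^*}$ is a $C$-Lipschitz function of the triple $(y^0,u,u_N)$.

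(3) Lemma 2.2 gives $\|\mathsf Iz^*-y\|_\infty\le C\Delta^r\le C\eta$. Put
$$e=\Pi u_N-u=(\Pi-1)u_N+(P_N-1)u.$$
Both summands have $L^2$-norm at most $C\Delta^l$. The first has mean zero on each cell, so its primitive is at most $C\Delta^{l+1/2}$ by Cauchy–Schwarz. The primitive of the second is at most
$$2\sum_{|k|>N}|\hat u_k|/|k|\le CN^{-l-1/2}.$$

Since $s\ge2$,
$$f(t,y,u+e)-f(t,y,u)=\partial_uf(t,y,u)\,e+O(|e|^2).$$
The function $t\mapsto\partial_uf(t,y(t),u(t))$ is bounded and $C$-Lipschitz. Integration by parts therefore bounds the integral of the right side over $[0,t]$ by $C\Delta^{l+1/2}+C\Delta^{2l}\le C\eta$. Replacing $y$ by $\mathsf Iz^*$ costs another $C\eta$. ∎

## Appendix B. Convergence of the algorithm

We use Dudley's inequality in the following form [21, Theorem 8.1.6]. Suppose that a separable process $Z$ on a metric space of diameter at most one has subgaussian increments, $\|Z(\gamma)-Z(\gamma')\|_{\psi_2}\le\sigma_0\operatorname{dist}(\gamma,\gamma')$. Then, with probability at least $1-2e^{-x^2}$,
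$$\sup_{\gamma,\gamma'}|Z(\gamma)-Z(\gamma')|\le C\sigma_0\Big(\int_0^1\sqrt{\log\operatorname{cov}(a)}\,da+x\Big),$$
where $\operatorname{cov}(a)$ is the covering number at radius $a$.

**Proof of Lemma 3.3.** Choose the $\xi_I$ independently and uniformly in their intervals. Fix a level $k$ and a component of $g_k$, and write $h=h_k$ and $\delta=\delta_k$. The variables
$$e_I(\gamma)=R_I\big[g_k(\cdot,\gamma)\big]-\int_Ig_k(\cdot,\gamma)$$
are centered and are independent for different $I$. We claim that for $\gamma,\gamma'\in\Gamma$,
$$|e_I(\gamma)|\le C\delta h^s,\qquad|e_I(\gamma)-e_I(\gamma')|\le C\delta h^{s-1}\|\gamma-\gamma'\|_\infty.\tag{B.1}$$

For $k\ge1$ this follows from (3.2). For $k=0$, the interval $I$ lies in one cell, $\delta\le h$, and $R_I$ is exact in degree $s+l-1$. By Lemma 3.2(1), $g_0(\cdot,\gamma)$ is bounded in $W^{s,\infty}(I)$, which gives the first bound. For the second, write
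$$g_0(\cdot,\gamma)-g_0(\cdot,\gamma')=G\cdot(\gamma-\gamma'),\qquad G=\int_0^1\partial_xg_0\big(\cdot,\gamma'+a(\gamma-\gamma')\big)\,da.$$
The function $G$ is bounded in $W^{s-1,\infty}(I)$, so it is within $C\delta^{s-1}$ of a polynomial of degree $s-2$. The product of that polynomial with $\gamma-\gamma'$ is integrated exactly. This proves (B.1).

Fix $j$, and let $Z(\gamma)$ be the sum of $e_I(\gamma)$ over $I\subset[0,t_j)$. Give $\Gamma$ the metric $\min\{1,\|\gamma-\gamma'\|_\infty/h\}$. The process is continuous, and $\Gamma$ lies in a finite-dimensional space. By (B.1) and Hoeffding's inequality, Dudley's hypothesis holds with $\sigma_0=C\sqrt\delta\,h^s$, and also $\|Z(\gamma)\|_{\psi_2}\le\sigma_0$. By Lemma 3.2(2), the entropy integral is at most
$$C\int_0^1(ah)^{-1/(2l)}\,da\le Ch^{-1/(2l)}.$$
Taking $x=h^{-1/(2l)}$ and using $\delta\le\bar\delta_k$, we obtain
$$\sup_\Gamma|Z|\le C\sqrt\delta\,h^{s-1/(2l)}\le C\eta$$
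outside an event of probability $4\exp(-h_0^{-1/l})$. There are $O(n\log\frac1\eta)$ choices of level, component and $j$. For small $\eta$, some choice of points therefore satisfies all these bounds.

For $k\ge1$, the point $t_j$ may cut one interval $I$. This interval contributes at most $C\delta_kh_k^s\le C\eta$. Summing over the levels and using (3.2) finishes the proof. ∎

**Proof of Lemma 3.5.** For every path $\gamma$, (3.2) and (3.3) give
$$|Q_{j+1}(\gamma)-Q_j(\gamma)|\le C\Delta+C\sum_{k\ge1}(\Delta+\delta_k)h_k^s\le C\Delta+C\eta\log\tfrac1\eta\le C\Delta.$$
Since $Q_0=0$, this proves the first assertion.

For $\lambda\ge1$, put $\|z\|_\lambda=\max_je^{-\lambda|t_j-\hat t_1|}|z_j|$. Take $\eta$ so small that $p\Delta$ and all $\delta_k$ are at most $1/\lambda$. The constants in the rest of this contraction estimate are independent of $\lambda$.

Give each node $\xi\in X_k$ the mass $|w_\xi|\operatorname{Lip}(g_k)$. Since $\sum_k\operatorname{Lip}(g_k)\le C$, every interval of length $1/\lambda$ has mass at most $C/\lambda$. Also,
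$$|\gamma_z(\xi)-\gamma_{z'}(\xi)|\le Ce^{\lambda|\xi-\hat t_1|}\|z-z'\|_\lambda.$$
The expression $\Phi(z)_j-y^0=\sum_i\omega_i(Q_j-Q_i)(\gamma_z)$ involves only nodes with $|\xi-\hat t_1|\le|t_j-\hat t_1|+1/\lambda$. Summing a geometric series gives
$$\|\Phi(z)-\Phi(z')\|_\lambda\le(C/\lambda)\|z-z'\|_\lambda.$$
Fix $\lambda$ so that this factor is at most $\frac12$. This is possible for every $E$.

Lemmas 3.2(3) and 3.3 give $Q_j(\gamma_{z^*})=y(t_j)-y(0)+O(\eta\log\frac1\eta)$. Moreover, $(\mathsf Iz^*)(\hat t_1)=y^0+O(\eta)$. Hence $\|\Phi(z^*)-z^*\|_\infty\le C\eta\log\frac1\eta$, and
$$\|z^{(i)}-z^*\|_\lambda\le\tfrac12\|z^{(i-1)}-z^*\|_\lambda+C\eta\log\tfrac1\eta.$$
It follows that $\|z^{(K)}-z^*\|_\infty\le C\eta\log\frac1\eta$.

Finally, $\chi y$ is bounded in $C^{p,r-p}(\mathbb T)$. By Jackson's theorem, its uniform distance from the trigonometric polynomials of degree $N$ is at most $CN^{-r}\le C\eta$. The Lebesgue constant of $\mathcal I_N$ is $O(\log N)$. Thus $\|\mathcal I_Nv-\chi y\|_\infty\le C\eta\log^2\frac1\eta$, and $\chi=1$ on $\overline J$. ∎

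## Appendix C. Proof of Theorem 4.1

In this appendix, a quantity is called *polynomial* if its modulus is at most $\eta^{-C}$.

### C.1 Programs on the grid

A *$\Lambda$-rectifier*, for $\Lambda\geq1$, is a function $\varrho:\mathbb R\to\mathbb R$ with
$$\varrho(x)=x_+\ \text{ for }|x|\ge1,\qquad|\varrho(x)-x_+|\le1/\Lambda\ \text{ for all }x.$$

A *register* is a vector in $\mathbb R^n$. A *step* overwrites one register by $a$ or by $\varrho(a)$, where
$$a=b+\sum_i\kappa_i*v_i.$$
Here the $v_i$ are the registers, $*$ is cyclic convolution, and $b,\kappa_i\in\mathbb R^n$ are fixed vectors with polynomial entries.

A *program* consists of polynomially many steps on $O(1)$ registers, with scratch registers reused. Its coefficients do not depend on $\varrho$. Our statements about programs are meant to hold for every $\Lambda$-rectifier with $\Lambda\ge\eta^{-C}$, for a sufficiently large $C$.

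**Lemma C.1.** *Let $\sigma$ be ReLU or GELU. For a program with $T$ steps, there is a $\Psi$-FNO with activation $\sigma$, depth $T$, lift $O(1)$ and polynomial weights whose output on the grid is within $\eta^2$ of the program's output for one such rectifier.*

*Proof.* The function $\sigma_\Lambda(x)=\sigma(\Lambda x)/\Lambda$ is $2$-Lipschitz. The Gaussian tail bound gives
$$|\sigma_\Lambda(x)-x_+|\le\Lambda^{-1}e^{-\Lambda^2x^2/2}.$$
Let $\varrho$ equal $\sigma_\Lambda$ on $(-1,1)$ and $x_+$ elsewhere. This is a $\Lambda$-rectifier with $\|\varrho-\sigma_\Lambda\|_\infty\le e^{-\Lambda^2/2}$.

Compare the runs with $\varrho$ and with $\sigma_\Lambda$. Each step multiplies their distance by at most $\eta^{-C}$ and adds at most $e^{-\Lambda^2/2}$. The final distance is at most $T\eta^{-CT}e^{-\Lambda^2/2}$, which is below $\eta^2$ for a polynomial $\Lambda$.

The run with $\sigma_\Lambda$ is realized exactly by a $\Psi$-FNO. Represent each register by two channels whose difference is $\Lambda v_i$. Both activations satisfy $\sigma(x)-\sigma(-x)=x$. Hence the pair $(\sigma(\Lambda a),\sigma(-\Lambda a))$ represents $a$, and unchanged registers are passed on in the same way. The pair $(\sigma(\Lambda a),\sigma(0))$ represents $\sigma_\Lambda(a)$. Real cyclic convolutions are Fourier multipliers with the required symmetry, and their entries are polynomial. ∎

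We need four operations.

**Arithmetic.** A fixed expression built from sums, products and positive parts can be evaluated pointwise in $O(\log\frac1\eta)$ steps, on polynomial arguments, with error at most any fixed power of $\eta$.

By polarization and rescaling, it suffices to compute squares on $[0,1]$. With $\mathsf t(x)=2x_+-4(x-\frac12)_+$, Yarotsky's formula [22] gives
$$\Big|x^2-x+\sum_{i=1}^m4^{-i}\mathsf t^{\circ i}(x)\Big|\le4^{-m}.$$
Since $\mathsf t$ is $2$-Lipschitz on $\mathbb R$, using a rectifier changes the sum by $O(1/\Lambda)$.

**Thresholds.** The function $\operatorname{th}(x)=\frac12\big(\varrho(x+1)-\varrho(x-1)\big)$ always takes values in $[-1,2]$. It equals $\mathbf 1_{x>0}$ exactly when $|x|\ge2$.

**Gates.** For $b\in\{0,1\}$, $X\ge1$ and $|x|\le X$, we have the exact identity
$$bx=\varrho\big(x+2X(2b-1)\big)-2Xb.$$
The right side remains $O(X)$ for $b\in[-1,2]$. Taking $b$ from a bias, we can set any prescribed entries of a polynomially bounded register to zero.

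**Sums.** Let $m$ divide $n$, and split the indices into consecutive *windows* of $m$ indices. For a polynomially bounded register, we can write the exact sum over each window to all its indices in $O(1)$ steps. Form $\sum_{i=0}^{m-1}v_{j+i}$, keep only the first index of each window, and apply the reflected convolution.

Exact prefix sums take $O(\log n)$ steps, through the updates $v_j\leftarrow v_j+\mathbf 1_{j\ge2^i}v_{j-2^i}$ for $i=0,1,\dots,\lfloor\log_2n\rfloor$.

### C.2 Evaluation of one level

Put $M=\Delta\eta^{-\mu}$.

**Lemma C.2.** *For each level $k$ there is a program with $O\big((1+\sqrt M)\log\frac1\eta\big)$ steps that does the following. Given $z\in\mathcal Z$ and the grid values of $u_N$, it returns at every index $j$, with error at most $\eta^3$, the value*
$$\sum_{\xi\in X_k\cap I_j}w_\xi\,g_k(\xi,\gamma_z(\xi)).\tag{C.1}$$

*Proof.* We treat one component of $g_k$ and write $h=h_k$.

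*Step 1: the path.* Expand $\gamma_z$ on $I_j$ in powers of $(t-t_j)/\Delta$. The coefficients are convolutions of $z$ and of the grid values of $u_N$ with bounded kernels. For $u_N$ this follows from
$$u_N(t)=n^{-1}\sum_ju_N(t_j)D_N(t-t_j).$$
These coefficients are bounded at all indices, including those outside $\Omega$. Index $j$ can therefore evaluate $\gamma_z$ at any prescribed point of $I_j$ by arithmetic.

On $I_j\subset\Omega$, the path differs from $(z_j,u_N(t_j))$ by $O(\Delta)$. Hence, on $\Omega$,
$$|\gamma_z(t)|\le C,\qquad|\gamma_z(t)-\gamma_z(t')|\le C(|t-t'|+\Delta).\tag{C.2}$$

*Step 2: windows.* Let $q$ be the largest number of nodes of level $k$ in a cell. Choose windows of $m$ cells and a length $\rho_0\ge h$ as follows.

| case | window length $m\Delta$ | $q$ | $\rho_0$ |
|---|---|---|---|
| $k\ge1$ and $\delta_k\ge\Delta$ | $\delta_k$ | $1$ | $h$ |
| $k=0$ and $h_0\ge\Delta$ | $h_0$ | $O(1)$ | $h$ |
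| $\delta_k<\Delta$ | $\Delta$ | $O(\Delta/\delta_k)$ | $\Delta$ |

Number the nodes of $I_j$ as $\xi_{j,i}$ with $i\le q$. In each window:

- The values of $\gamma_z$ at the nodes lie within $C\rho_0$ of each other.
- For fixed $i$, the nodes $\xi_{j,i}$ lie in an interval of length $h$.

In the first case both statements hold because a window has at most one node. In the other cases they follow from (C.2) and the window length.

In all cases $q/m\le C\Delta/\bar\delta_k$. We deduce
$$qh^{-D}/m\le CM,\qquad q(\rho_0/h)^D\le C(1+\sqrt M).\tag{C.3}$$
The first bound follows from (3.3). The second is immediate except in the third case. There its left side is at most $C\Delta^DM$, and $\Delta^{2D}M=\Delta^{2d-1}\eta^{-\mu}\le1$ by (1.2).

Let $\rho$ be the least integer multiple of $h$ with
$$\rho\ge\max\big\{\rho_0,\ \big(h^D/(qm)\big)^{1/(2D)}\big\}.$$
Then $\rho\le1$ for small $\eta$, and (C.3) gives
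$$\rho^{-D}/m\le C\sqrt M,\qquad q(\rho/h)^D\le C(1+\sqrt M).\tag{C.4}$$

*Step 3: anchors.* In each window, compute $\gamma_z$ at the first node to accuracy $h$. Copy the result to all indices of the window by a gate and a window sum. Call this vector the *anchor*. Windows without nodes receive the anchor $0$.

For $e\in\{0,\dots,2D\}$, tile $\mathbb R^D$ by the cubes
$$\rho\Big(\nu+\tfrac e{2D+1}(1,\dots,1)+[0,1)^D\Big),\qquad\nu\in\mathbb Z^D.$$
Only $O(\rho^{-D})$ of these cubes can contain an anchor.

Call $e$ *good* for a window if its anchor has distance at least $\rho/(4D+2)$ from all hyperplanes of this tiling. Each coordinate of the anchor rules out at most one $e$. Thus at least $D+1$ values are good for each window. We perform Steps 4–6 for every $e$.

*Step 4: words.* Suppose that the anchor lies in cube $\nu$. Then $|\gamma_z(\xi)-\rho\nu|\le C\rho$ at all nodes of the window. By Step 2 and (3.1), there are integers $\iota_i$, depending only on the window and on $i$, such that (C.1) equals
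$$\sum_{i\le q}\ \sum_{\alpha_0=0}^{s+2}\ \sum_{|\alpha|_\infty\le C\rho/h}c_{\iota_i+\alpha_0,\ \rho\nu/h+\alpha}\ \Big(w_{\xi_{j,i}}B\big(\tfrac{\xi_{j,i}}h-\iota_i-\alpha_0\big)\Big)\ \mathbf B\Big(\frac{\gamma_z(\xi_{j,i})-\rho\nu}h-\alpha\Big).\tag{C.5}$$
Here $\alpha\in\mathbb Z^D$, and missing nodes are replaced by $t_j$ with weight zero. By (C.4), the sum has $P\le C(1+\sqrt M)$ terms. Its list of spline coefficients depends on the window and the cube, and is the same for all $j$ in the window.

Round these coefficients to accuracy $\eta^4/P$. After a fixed affine rescaling to $[0,1)$, each needs $O(\log\frac1\eta)$ binary digits. Concatenate the digits into a string $b_1b_2\dots$. The *word* of this window and cube is $\sum_i2b_i3^{-i}$.

*Step 5: selection.* Distribute the relevant cubes evenly among the $m$ indices of the window. By (C.4), each index receives $O(1+\sqrt M)$ cubes. Pad the lists to equal length with cubes of the tiling that cannot contain an anchor.

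In each round, every index loads from the biases the faces of one of its cubes, the word, and the vector $\rho\nu$. It multiplies the $2D$ inward signed distances of the anchor from the faces by $(8D+4)/\rho$, applies $\operatorname{th}$, and adds the results to obtain $\Sigma$. If $e$ is good, then $\operatorname{th}(4\Sigma-8D+2)$ is exactly the indicator that the anchor lies in this cube. Use this value to gate the word and $\rho\nu$ into accumulators. A round takes $O(1)$ steps.

After the last round, take window sums of the accumulators. All entries are polynomial, even in windows for which $e$ is not good. The sums are therefore exact and do not mix different windows. If $e$ is good for a window, each of its indices now holds exactly the correct word and the correct $\rho\nu$.

*Step 6: decoding.* A word $w$ lies in $[0,\frac13]\cup[\frac23,1]$. The updates
$$b\leftarrow\operatorname{th}(12w-6),\qquad w\leftarrow3w-2b$$
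therefore read its digits exactly, one after another.

Whenever a coefficient is complete, evaluate its term of (C.5) to accuracy $\eta^4/P$ and add it to an accumulator. The middle factor in (C.5) is independent of the input and is loaded from a bias. This takes $O(P\log\frac1\eta)$ steps, all of them pointwise. If $e$ is good, the total error is $O(\eta^4)$.

*Step 7: the median.* At each index, at least $D+1$ of the $2D+1$ results are within $O(\eta^4)$ of (C.1). So is their median. It is computed by a fixed number of operations $\max\{x,x'\}=x+(x'-x)_+$ and the corresponding minima. A rectifier changes the result by $O(1/\Lambda)$, however large the incorrect values may be. ∎

### C.3 Conclusion

Apply Lemma C.2 to the $O(\log\frac1\eta)$ levels in turn, add the results, and take prefix sums. This gives all $Q_j(\gamma_z)$ with error $O(n\eta^3\log\frac1\eta)$.

The number $\sum_i\omega_iQ_i$ is formed at one index by a convolution. A gate and a sum over the whole grid copy it to all indices. We obtain $\Phi(z)$ with error at most $\eta$ for every $z\in\mathcal Z$. By Lemma 3.5 the result is again in $\mathcal Z$, so the procedure can be repeated $K$ times.

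Finally, multiply by $\chi(t_j)$ to accuracy $\eta^2$ and apply Lemma C.1. The resulting $\Psi$-FNO returns a valid output of Algorithm 3.4. Its lift is bounded, its weights are polynomial, and its depth is at most $C(1+\sqrt M)\log^3\frac1\eta$. Since $n\asymp\eta^{-1/r}$,
$$\operatorname{size}(\mathcal N)\le C\big(\eta^{-1/r}+\eta^{-1/(2r)-\mu/2}\big)\log^3\tfrac1\eta,\qquad\operatorname{err}(\mathcal N,f)\le C\eta\log^2\tfrac1\eta.$$
The choice $\eta=c\,\varepsilon/\log^2\frac1\varepsilon$ proves Theorem 4.1. ∎

## Appendix D. Proof of Theorem 4.2

Divide $J$ into consecutive thirds $J_1,J_2,J_3$. The first will force a fine grid, and the last will carry the information. Let $y^*$ be an interior point of $Y^0$, and let $e_1$ be the first unit vector of $\mathbb R^{n_y}$. Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac13,\frac23]$. Auxiliary letters from Appendix C are reused with new meanings.

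### D.1 The number of grid points

**Lemma D.1.** *For small $\varepsilon$ there is a field $f^\circ$, independent of $y$ and supported in $J_1\times\mathbb R^D$, such that*
$$\|f^\circ\|_{W^{s,\infty}}\le E/2,\qquad\int_{J_1}f^\circ(t,y,0)\,dt=0.$$
*If $f\in\mathcal V$ equals $f^\circ$ for $t\in J_1$ and $\operatorname{err}(\mathcal N,f)\le\varepsilon$, then $N\ge c\varepsilon^{-1/r}$.*

*Proof.* Let $t^\circ$ be the midpoint of $J_1$. Put $\rho=C_2\varepsilon^{1/r}$ and $\varphi(t)=4\varepsilon\,\zeta((t-t^\circ)/\rho)$.

If $r=s+1$, take $f^\circ=\varphi'(t)e_1$ and $u=0$. The norm of $f^\circ$ is at most $C\varepsilon\rho^{-s-1}$, which is at most $E/2$ for large $C_2$.

If $r=l+\frac12$, fix $\omega\in C_c^\infty(J_1\times\mathbb R)$ equal to one near $(t^\circ,0)$. Take $f^\circ=c_2u_1\,\omega(t,u_1)e_1$ with a small constant $c_2$, and $u=(\varphi'/c_2,0,\dots,0)$. Then $\|u\|_{H^l}\le C\varepsilon\rho^{-l-1/2}\le A$ for large $C_2$, and $\|u\|_\infty\to0$ as $\varepsilon\to0$.

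In both cases $y_1=y_1^0+\varphi$ on $J_1$. Let $G$ be the first output component of the network minus $y_1^0$. It is a trigonometric polynomial of degree at most $N$ with
$$\|G\|_{L^\infty(J_1)}\le5\varepsilon,\qquad G(t^\circ+\rho/2)-G(t^\circ)\ge2\varepsilon.$$
The Bernstein inequality on an arc, due to Privalov and Videnskii [23, Section 5.1], bounds $|G'|$ on the middle half of $J_1$ by $CN\|G\|_{L^\infty(J_1)}$. Hence $N\ge c/\rho$. ∎

### D.2 A family of vector fields

**Lemma D.2.** *There are $c_0,c_1\in(0,1)$ with the following property. Let $h$ be small, and let $T\le c_0h^{-1/l}$ and $m\le c_0/(hT)$ be positive integers. Consider the triples*
$$(a,i,\nu)\in\{1,\dots,T\}\times\{0,\dots,m-1\}\times\{1,\dots,\lfloor c_0/h\rfloor\}^D.$$
*Let $M\asymp Tmh^{-D}$ be their number, and put $\alpha=c_1h^s\big(m\log\frac1h\big)^{-1/2}$.*

*There is a set $\mathcal B\subset\{\pm1\}^M$ with $|\mathcal B|\ge2^{M-1}$, and there are fields $f_b\in\mathcal V$, $b\in\mathcal B$, equal to $f^\circ$ for $t\in J_1$, such that the following holds. For each $(i,\nu)$ and each $\mathcal A\subset\{1,\dots,T\}$ there is an input in $\mathcal U\times Y^0$, independent of $b$, whose solution under $f_b$ satisfies*
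$$\Big|y_1(\hat t_2)-y_1^0-\frac\alpha T\sum_{a\in\mathcal A}b_{a,i,\nu}\Big|\le\frac\alpha{16}.\tag{D.1}$$

*Proof. The fields.* Fix smooth functions as follows:

- $\psi$ is supported in $[\frac13,\frac23]$, and $\int\psi=1$.
- $\Theta$ is compactly supported in $(-\frac12,\frac12)$, and $\Theta''(0)=1$.
- $\phi$ is compactly supported in $(-\frac12,\frac12)^{D-1}$ and equals one on $[-\frac14,\frac14]^{D-1}$.

Fix $\kappa$ so large that
$$\tfrac{\pi^2}3\,\kappa^{-2}\|\psi''\|_{L^1}\|\Theta\|_\infty\le\tfrac1{16}.$$

Divide $J_3$ into $T$ segments of length $\tau=|J_3|/T$, with left endpoints $\tau_a$. The slopes $v_i=i\kappa h/\tau$ are at most $Cc_0$. Write $x'=(y-y^*,u_2,\dots,u_{n_u})\in\mathbb R^{D-1}$ and $\nu=(\nu_1,\nu')$. Define
$$\varphi_{a,i,\nu}=\psi\Big(\frac{t-\tau_a}\tau\Big)\,\phi\Big(\frac{x'}h-\nu'\Big)\,\Theta''\Big(\frac{u_1-v_it}h-\nu_1\Big),$$
$$F_b=\sum_{a,i,\nu} b_{a,i,\nu}\,\varphi_{a,i,\nu},\qquad f_b=f^\circ+\frac\alpha{|J_3|}F_b\,e_1.$$

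*Their norms.* The supports of the $\varphi_{a,i,\nu}$ lie in a fixed bounded set, and each point belongs to at most $m$ of them. Since $\tau\ge h$, their derivatives of order $k\le s+1$ are $O(h^{-k})$.

Choose $b$ uniformly at random, and apply Hoeffding's inequality on an $h^2$-net of the bounded set. With probability at least $\frac12$, all derivatives of $F_b$ of order at most $s$ are bounded on the net by $Ch^{-s}(m\log\frac1h)^{1/2}$. Passing to arbitrary points adds at most $Cmh^{-s-1}h^2\le Ch^{-s}$. Let $\mathcal B$ be this event. For small $c_1$, we have $f_b\in\mathcal V$ for all $b\in\mathcal B$.

*The inputs.* Choose $y^0$ and constant controls $u_2,\dots,u_{n_u}$ so that $x'=h\nu'$. Set
$$u_1(t)=h\nu_1+v_it+\frac h2\sum_{a\notin\mathcal A}\zeta\Big(\frac{t-\tau_a}\tau\Big).$$
Then multiply the whole control by a fixed smooth function that is zero on $J_1$ and one on $J_3$. We have
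$$\|u\|_{H^l}\le C(c_0+hT^l)\le Cc_0,\qquad|y^0-y^*|\le Cc_0.$$
For small $c_0$, the input is admissible.

*The solutions.* By Lemma D.1, the solution has the value $y^0$ at the start of $J_3$. On $J_3$ only $y_1$ moves, and by at most $C\alpha m\le Ch^{s-1/2}\le h/4$. Along the solution, the factor $\phi$ is therefore one for the chosen $\nu'$ and zero for all others.

On segment $a$, substitute $t=\tau_a+\tau x$. Wherever $\psi(x)\ne0$, we have
$$u_1=h\nu_1+v_it+\tfrac h2\mathbf 1_{a\notin\mathcal A}.$$
Thus the terms with slope $v_i$ contribute exactly $\frac\alpha Tb_{a,i,\nu}\mathbf 1_{a\in\mathcal A}$ to $y_1(\hat t_2)-y_1^0$.

For another slope $v_{i'}$, put $U=\sum_{k}b_{a,i',(k,\nu')}\Theta(\cdot-k)$, so that $|U|\le\|\Theta\|_\infty$. For some constant $x_0$, the contribution of this slope is
$$\frac\alpha T\int_0^1\psi(x)\,U''\big(x_0+(i-i')\kappa x\big)\,dx.$$
Two integrations by parts bound its modulus by
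$$\frac\alpha T\,\frac{\|\psi''\|_{L^1}\|\Theta\|_\infty}{\kappa^2(i-i')^2}.$$
Summing over $i'\ne i$ and over the $T$ segments gives (D.1). ∎

### D.3 Counting networks

Put $\eta=C_3\,\varepsilon(\log\frac1\varepsilon)^{1/2}$ with a large constant $C_3$. By Lemma D.1, a network of size at most $S$ that approximates some $f_b$ with error at most $\varepsilon$ satisfies
$$S\ge N\ge c\varepsilon^{-1/r},\qquad L\le L_*:=CS\varepsilon^{1/r}.\tag{D.2}$$
In both parts it suffices to consider $S\le\varepsilon^{-\beta}$.

**Proof of (a).** Take $T=\lfloor c_0h^{-1/l}\rfloor$ and one of the two choices
$$h=\eta^{1/s},\quad m=1,\qquad\text{or}\qquad h=\eta^{1/(s+\theta)},\quad m=\lfloor c_0/(hT)\rfloor\asymp h^{-2\theta}.$$
For large $C_3$, both give $\alpha\ge25\varepsilon$. They give $M\asymp\eta^{-(D+1/l)/s}$ and $M\asymp\eta^{-d/(s+\theta)}$, respectively. Use the choice with $M\asymp\eta^{-\mu}$.

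A Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ elements. A greedy selection therefore gives $\mathcal B'\subset\mathcal B$ with $|\mathcal B'|\ge\frac12e^{M/8}$, whose elements differ pairwise in at least $M/4$ entries.

For distinct $b,b'\in\mathcal B'$, there is a pair $(i,\nu)$ for which they differ at $T/4$ or more values of $a$. On a set $\mathcal A$ of at least $T/8$ such values, $b-b'$ has constant sign. By (D.1), the two solution operators differ on the corresponding input by at least
$$\alpha/4-\alpha/8>3\varepsilon.$$

Suppose that every $f_b$ with $b\in\mathcal B'$ has a network with error at most $\varepsilon$, size at most $S$ and weights bounded by $V$. As maps $\mathcal U\times Y^0\to C(\overline J)$, these networks have pairwise uniform distance greater than $\varepsilon$.

There are at most $S^32^{L_*}$ choices of $N$, $d_v$, $L$ and the activations. Fix one. The input values are bounded by $CS$. Each linear map in the network has norm at most $CSV$ for the maximum norm, and the activations are $2$-Lipschitz and vanish at zero. Induction over the layers bounds all hidden values by $(CSV)^{L+2}$. A second induction shows that the output is $(CSV)^{CL}$-Lipschitz in the parameters, uniformly in the input.

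Divide the parameter cube into subcubes of side $\varepsilon(CSV)^{-CL}$. Each contains at most one of our networks. There are at most $S$ parameters, so
$$cM\le\log|\mathcal B'|\le CSL_*\log\frac{CSV}\varepsilon\le CS^2\varepsilon^{1/r}\log\frac V\varepsilon.$$
Consequently, for some $b$, every such network has size at least
$$c\,\varepsilon^{-1/(2r)}\,\eta^{-\mu/2}\big(\log\tfrac V\varepsilon\big)^{-1/2}.$$
Together with (D.2), this proves (a).

**Proof of (b).** Take $T=1$ and one of the two choices
$$h=\eta^{1/s},\quad m=1,\qquad\text{or}\qquad h=\eta^{1/(s+1/2)},\quad m=\lfloor c_0/h\rfloor.$$
Again $\alpha\ge25\varepsilon$, and the better choice gives $M\asymp\eta^{-\mu_0}$.

Consider the $M$ inputs with $\mathcal A=\{1\}$. If a network approximates $f_b$ with error at most $\varepsilon$, then by (D.1) its first output at $\hat t_2$, minus $y_1^0$, has sign $b_{1,i,\nu}$. If all $f_b$ have such ReLU networks of size at most $S$, these networks produce at least $2^{M-1}$ sign vectors.

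We count sign vectors as in [11]. A family of $P$ polynomials of degree at most $k$ in $S$ variables has at most $(CkP)^S$ sign vectors in $\{-1,0,1\}^P$ [24].

Fix the architecture, and partition the parameter space layer by layer according to the signs of the preactivations on the $M$ inputs. On each part already constructed, the next layer has at most $MS$ preactivations, and they are polynomials of degree at most $L+2$ in the parameters. The same holds for the outputs. The architecture therefore produces at most $(CMS^2)^{S(L+1)}$ sign vectors.

Summing over at most $S^3$ architectures and using (D.2) gives
$$M\le CS^2\varepsilon^{1/r}\log\tfrac1\varepsilon.$$
Together with (D.2), this is the stated bound.

It remains to compare the exponents. If $\mu=(d-1+1/l)/s$, then $\mu-\mu_0\le1/(ls)$. Otherwise $d<2(s+\theta)$, and
$$\mu-\mu_0\le\frac d{s+\theta}-\frac d{s+1/2}=\frac d{2l(s+\theta)(s+1/2)}\le\frac1{ls}.$$
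Hence $\beta-\beta_0\le1/(2ls)$. ∎
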